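\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\g}{\mathbf g}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Properly Learning Intersections of Degree-$2$ PTFs\\ Requires Quasipolynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

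\begin{abstract}
Diakonikolas, Kane, Ma, Ren and Tran recently gave an improper algorithm that learns intersections of $k$ degree-$2$ polynomial threshold functions (PTFs) under the standard Gaussian distribution in time $d^{O(k)}2^{O_k(\log^3(1/\eps))}$. They asked whether the dependence on $1/\eps$ can be made polynomial, as it can for intersections of halfspaces.

We show that for proper learners it cannot. Under the randomized Exponential Time Hypothesis, properly learning intersections of $15$ quadratic PTFs requires time $2^{\widetilde\Omega(\log^2(1/\eps))}$. For intersections of $4r+7$ PTFs of degree $r$, the bound is $2^{\widetilde\Omega(\log^r(1/\eps))}$. These bounds hold with noiseless labels and membership queries, in dimension $d\le\log(1/\eps)$. In this regime the exponent is optimal up to a factor $\widetilde O(\log(1/\eps))$, and improper learning takes polynomial time.

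Assuming local pseudorandom generators with near-exponential security, we prove almost the same lower bound, for a larger constant $k$, for every hypothesis class whose VC dimension is at most a prescribed power of $\log(1/\eps)$. Both results rest on an embedding of finite labeling problems into Gaussian space by a constant number of polynomial inequalities.
\end{abstract}

\section{Introduction}

This paper concerns the dependence on the accuracy $\eps$ in learning an intersection of a fixed number of polynomial threshold functions (PTFs) from noiseless Gaussian examples.

For an intersection of $k$ halfspaces in $\R^d$, this dependence is polynomial. Moments of degree at most two reveal a subspace of dimension $O(k)$, and a search over intersections in that subspace takes total time $d^{O(1)}(k/\eps)^{O(k^2)}$~\cite{Vem10,DKS18}; see also \cite[Section~1]{DKMRT26}. The resulting learner is \emph{proper}: it returns $k$ inequalities of the same kind as those defining the target.

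Diakonikolas, Kane, Ma, Ren and Tran~\cite{DKMRT26} recently extended dimension reduction to quadratic inequalities and obtained running time $d^{O(k)}2^{O_k(\log^3(1/\eps))}$. They also showed that Statistical Query algorithms must pay $d^{\Omega(k)}$. Two further differences from the linear case remain unexplained by that lower bound. The time is quasipolynomial in $1/\eps$, and the hypothesis is a threshold of a polynomial with quasipolynomially many coefficients, although the target has only $O(kd^2)$. The authors suggest that time $d^{O(k)}(1/\eps)^{O_k(1)}$ may be achievable. We ask whether both differences can be removed:
\begin{quote}
\emph{For fixed $k$, can one find $k$ quadratic inequalities that fit the target, or any comparably simple hypothesis, in time $\poly(d,1/\eps)$?}
\end{quote}
There is reason to hope so. Gaussian examples are spread over all of space, and any small piece of the decision boundary determines the irreducible quadric on which it lies. We show that the answer is nevertheless negative, under hardness assumptions. The difficulty comes from inequalities that affect the target without contributing to its boundary.

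\subsection{Our Results and Technical Contributions}

\begin{definition}[Concept class and learning problem]
Let $\cH_{k,r}$ consist of the functions $\Ind\{q_1(\x)\ge0,\dots,q_k(\x)\ge0\}$ on $\R^d$ with $\deg q_i\le r$. Write $\dist(f,h)=\Pr_{\x\sim\mathcal N(0,\mathbf I_d)}[f(\x)\ne h(\x)]$. A learner receives $d$, $\eps$, and Gaussian examples labeled by an unknown $f\in\cH_{k,r}$. It may also make membership queries to $f$. With probability at least $2/3$ it must output $h$ with $\dist(f,h)\le\eps$. It is \emph{proper} if $h\in\cH_{k,r}$.
\end{definition}

Our main result assumes the randomized Exponential Time Hypothesis (ETH; Assumption~\ref{as:eth}).

\begin{theorem}[Lower bound for proper learning]\label{thm:main}
Assume randomized ETH. For all fixed $r\ge2$ and $k\ge4r+7$ there is $c>0$ such that no proper learner for $\cH_{k,r}$ runs in time
\[
\poly(1/\eps)\cdot 2^{\,c\,\left(\log(1/\eps)/\log\log(1/\eps)\right)^r}
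\]
on all instances with $d\le\log(1/\eps)$. Likewise, none runs in time $2^{o(d^r)}\poly(1/\eps)$.
\end{theorem}

For $r=2$ and $k\ge15$, the running time suggested in~\cite{DKMRT26} is therefore impossible for proper learners. A proper version of their theorem could lower the power of the logarithm from $3$ to $2$ at best. For $r\ge3$, no proper learner can match the improper bound $d^{O_{k,r}(\log^2(1/\eps))}$ stated in that paper. To our knowledge, no superpolynomial lower bound was previously known for any fixed $k$ and $r$ with noiseless Gaussian examples.

Theorem~\ref{thm:main} allows the learner only $k$ inequalities. Under a cryptographic assumption, it does not help to allow more inequalities or a different representation, as long as the hypothesis class stays small.

\begin{theorem}[Lower bound for small hypothesis classes]\label{thm:prg}
Suppose that local pseudorandom generators with near-exponential security exist (Assumption~\ref{as:prg}). For all $r\ge2$, $\gamma\in(0,1)$ and $\sigma\ge1$ there is a constant $k$ with the following property. On instances with $d\le\log(1/\eps)$, no learner for $\cH_{k,r}$ both runs in time $O(2^{\log^{r-\gamma}(1/\eps)})$ and uses a hypothesis class of VC dimension $O(\log^\sigma(1/\eps))$.
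\end{theorem}

For example, take $r=2$ and $\sigma=10$. A single value of $k$ then excludes arbitrary Boolean functions of any constant number of degree-$10$ PTFs. It also excludes arbitrary circuits with descriptions of $(d\log(1/\eps))^5$ bits.

The following simple upper bounds show that the exponents are nearly optimal in this regime, and that some restriction on the hypothesis is necessary.

\begin{proposition}[Upper bounds in logarithmic dimension]\label{prop:upper}
Fix $k,r$ and let $d\le\log(1/\eps)$. From random examples alone, $\cH_{k,r}$ can be learned properly in time $2^{O(\log^{r+1}(1/\eps))}$ and improperly in time $\poly(1/\eps)$.
\end{proposition}

\paragraph{Technical contributions.}
The proofs use two unconditional constructions.
\begin{enumerate}
\item \emph{A Gaussian embedding} (Theorem~\ref{thm:embed}). With $O(s)$ inequalities we cut out small neighborhoods of the points of an $s$-dimensional grid of side $m$ in $\R^{O(sm)}$. We show that an accurate proper hypothesis must spend one of its polynomials on each of these inequalities.
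\item \emph{A reduction with linearly many parameters} (Theorem~\ref{thm:grid}). We encode a formula with $\Theta(m^r)$ clauses in the problem of fitting a \emph{completely} labeled grid by two degree-$r$ inequalities in $O(m)$ variables.
\end{enumerate}

\subsection{Technical Overview}

\paragraph{Hiding inequalities from the boundary.}
A reduction from satisfiability must label Gaussian points without knowing a satisfying assignment. Any polynomial that encodes the assignment must therefore stay off the decision boundary. We first intersect a constant number of known inequalities, called \emph{walls}, to obtain a region consisting of many small islands. Two hidden inequalities then delete some of the islands, and their zero sets touch none. The target records which islands are deleted, but not which inequality deletes them. Halfspaces cannot produce islands, since their intersection is convex.

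\paragraph{Building the islands.}
Put $t=\sum_a ax_a$ for $\x\in\R^m$. The three quadratic equations $\sum x_a^2=1$, $\sum ax_a^2=t$ and $\sum a^2x_a^2=t^2$ say that the distribution $(x_a^2)_a$ has mean $t$ and variance zero. Their solutions are exactly the standard basis vectors. Taking several blocks and relaxing the equations gives a grid of islands, each of mass $m^{-O(m)}$. At accuracy $\eps=m^{-\Theta(m)}$ the learner must classify every island correctly. Meanwhile, a hidden polynomial has about $m^r\approx\log^r(1/\eps)$ coefficients in which to store an assignment.

The learner might try to use the polynomials meant for the walls to delete islands. To prevent this, we make each wall the graph of a degree-$r$ polynomial. Some polynomial of the hypothesis must nearly vanish on a constant fraction of a patch of this graph. Polynomial division then shows that it is nearly a scalar multiple of the wall.

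\paragraph{Encoding a formula.}
On the grid $[m]^{r+1}$, the $r$-fold differences of a degree-$r$ polynomial in the first $r$ coordinates do not depend on the last coordinate. We use these differences as shared variables and constrain them in different layers of the grid. A negative label normally gives only a disjunction, since either polynomial may be negative there. To obtain linear constraints as well, we attach a line to the point, along which the label alternates $2r$ times. This uses up all roots of both polynomials. Their signs at the end of the line are then those of their leading coefficients, which are the same on all parallel lines.

\paragraph{Small hypothesis classes.}
One degree-$r$ equation in basis vectors can check a lookup in a table of size $m^r$. A constant number of inequalities can therefore label $m^{C}$ islands with the output of an iterated local generator, for any constant $C$. No small class fits a random labeling of that many islands.

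\paragraph{Extensions and Open Problems.}
Our theorems do not rule out polynomial time for unrestricted learners, and Proposition~\ref{prop:upper} shows that instances of logarithmic dimension cannot do so. We have not optimized the constant $15$, and our proof says nothing about $k=2$. We also leave open whether proper learning is possible in time $d^{O(k)}2^{\mathrm{polylog}(1/\eps)}$ for all $d$ when $r=2$.

\subsection{Related Work}

\paragraph{Learning under the Gaussian distribution.}
The closest work is~\cite{DKMRT26}. Its lower bound applies to improper learners but is polynomial for fixed $k$. The same is true of the lower bounds of Daniely and Vardi~\cite{DV21} and Tiegel~\cite{Tie24} for intersections of halfspaces under other distributions. Tikhonov and Vasilyan~\cite{TV26} give proper agnostic learners for functions of Gaussian halfspaces whose dependence on $d$ essentially matches that of improper learners.

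\paragraph{Hardness of proper learning.}
Properly learning two halfspaces is NP-hard when the reduction chooses the distribution~\cite{BR88,KS08}. Those distributions have finite support, so the reductions need not label any other point. Under the uniform distribution on the cube, hardness with membership queries is known for DNF~\cite{Fel09} and decision trees~\cite{KST23}. Working in logarithmic dimension, where the whole target can be tabulated, is an idea from the work on DNF minimization~\cite{AHMPS08,Fel09}. Packing $n$ clauses into an object with $O(\sqrt n)$ vertices appears in~\cite{KS18}, and routing constraints through a network is standard in PCP constructions~\cite{PS94}.

\paragraph{Few quadratics and local generators.}
Barvinok~\cite{Bar97} showed that $k$ quadratic inequalities define at most $d^{O(k)}$ connected components. This is why we use a grid of polynomial size and cannot embed a Boolean cube. Encoding the inputs of a local predicate by basis vectors follows~\cite{DV21}. We iterate the generator along a tree as in~\cite{GGM86}, and the counting step resembles the cryptographic hardness argument for circuit minimization~\cite{KC00}.

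\paragraph{Organization of the Paper.}
Section~\ref{sec:prelim} fixes the model and collects standard facts. Section~\ref{sec:embed} gives the embedding and Section~\ref{sec:grid} the reduction from satisfiability. Section~\ref{sec:lower} proves the two lower bounds, and Section~\ref{sec:upper} proves Proposition~\ref{prop:upper}.

\section{Preliminaries and Notations}\label{sec:prelim}

\paragraph{Notations.}
Logarithms are in base $2$. Implicit constants may depend on all parameters declared fixed, including $r$ and $k$. For a polynomial $q$, let $\|q\|$ be the sum of the absolute values of its coefficients; this norm is submultiplicative. If $q$ has bounded degree, then at points with bounded coordinates its value and its Lipschitz constant with respect to $\ell_\infty$ are $O(\|q\|)$.

\paragraph{Model of computation.}
Learners are randomized Turing machines. They read the bits of an example on demand and make queries at rational points. A hypothesis class may depend on $d$ and $\eps$, and every output string describes one of its members. Hypotheses must be evaluable in time polynomial in the learner's time bound and $1/\eps$, except on a set of Gaussian measure $\eps$. Proper hypotheses are given by rational coefficients and are evaluable by Fact~\ref{f:cw}.

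\begin{assumption}[Randomized ETH]\label{as:eth}
For some $c_0>0$, no bounded-error randomized algorithm decides satisfiability of $3$-CNF formulas with $n$ clauses in time $O(2^{c_0n})$.
\end{assumption}
By the sparsification lemma~\cite{IPZ01}, this is equivalent to the formulation that counts variables.

\begin{assumption}[Local generators with near-exponential security]\label{as:prg}
For every $\delta>0$ there are $\tau>0$, a constant $\ell$, a predicate $P:\{0,1\}^\ell\to\{0,1\}$, and maps $G:\{0,1\}^n\to\{0,1\}^{\lceil n^{1+\tau}\rceil}$ for all large $n$, with two properties. Each output bit is $P$ applied to $\ell$ seed bits. Circuits of size $2^{n^{1-\delta}}$ distinguish the output from uniform with advantage $n^{-\omega(1)}$.
\end{assumption}
The standard candidate is Goldreich's generator~\cite{Gol00,AR16}. We assume only that some choice of graphs and predicate is secure. This assumption is used only for Theorem~\ref{thm:prg}.

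\paragraph{Polynomial inequalities.}
\begin{fact}[Anti-concentration~\cite{CW01}]\label{f:cw}
If $\x$ is standard Gaussian, $\deg q\le r$ and $\mathbf E[q(\x)^2]=1$, then $\Pr[|q(\x)|\le\eta]=O(r\eta^{1/r})$.
\end{fact}

\begin{fact}\label{f:remez}
Let $Q\subset\R^d$, $d\ge2$, be an axis-parallel cube of half-side $\tau\le1$ whose center has bounded coordinates. Let $E\subseteq Q$ have relative volume $\lambda>0$. Every polynomial $q$ of fixed degree $D$ satisfies $\|q\|\le(d/(\lambda\tau))^{O(1)}\sup_E|q|$.
\end{fact}
\begin{proof}
The inequality of Brudnyi and Ganzburg~\cite{BG73} states that $\sup_Q|q|\le(4d/\lambda)^D\sup_E|q|$. By Markov's inequality for derivatives, each Taylor coefficient at the center of $Q$ is at most $(D^2/\tau)^D\sup_Q|q|$ in absolute value. There are at most $(d+1)^D$ of them, and each shifted monomial has norm $O(1)$.
\end{proof}

\paragraph{Combinatorial facts.}
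\begin{fact}[Routing~\cite{Ben65}]\label{f:benes}
Every permutation of $[m]^r$ is a product of $2r-1$ permutations, each changing at most one coordinate of every point. The factors can be found in time polynomial in $m^r$.
\end{fact}

\begin{fact}[Packing~\cite{Hau95}]\label{f:pack}
In a class of VC dimension $V$, a set of functions at pairwise distance at least $\eta$ has at most $e(V+1)(2e/\eta)^V$ elements.
\end{fact}

\begin{fact}\label{f:bip}
Let $\psi$ be a function on the vertices of a connected bipartite graph with equal sums on the two sides. The edges can be weighted so that the weights at each vertex add up to its $\psi$-value. Each weight is a signed sum of values of $\psi$.
\end{fact}
\begin{proof}
Use a spanning tree and determine the weights by removing leaves. The equation at the last vertex follows from the equality of the two sums.
\end{proof}

\section{Embedding a Labeled Grid in Gaussian Space}\label{sec:embed}

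In this section we turn a labeling of a finite grid into a function on Gaussian space. Fix integers $r\ge2$ and $s,A\ge1$, a finite set $W$ of at least two integers, and an integer $v\ge2s+2+|W|$. The \emph{grid} is $\cX=[m]^s\times W$. We identify $(a_1,\dots,a_s,w)$ with $(\mathbf e_{a_1},\dots,\mathbf e_{a_s},w)\in\R^{sm+1}$.

Polynomials $q_1,\dots,q_j$ \emph{realize} a labeling $F:\cX\to\{0,1\}$ if they have degree at most $r$ and $F=\Ind\{q_1\ge0,\dots,q_j\ge0\}$ on $\cX$. Call two elements of $W$ \emph{adjacent} if they are consecutive or are its two extremes. A labeling is \emph{anchored} if every adjacent pair contains the $w$-coordinate of some point labeled $1$.

\begin{theorem}[Gaussian embedding]\label{thm:embed}
There is a constant $C$ such that the following holds for large $m$, with $d=sm+v+2$ and $\eps_0=m^{-Cm}$. Each labeling $F$ defines a function $f_F:\R^d\to\{0,1\}$ such that:
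\begin{enumerate}
\item Given the table of $F$, one can simulate $T$ steps of an algorithm with examples and queries for $f_F$ in time $\poly(T,m)$, up to statistical distance $o(1)$.
\item If $F$ is realized by $j$ polynomials with integer coefficients and norm at most $m^A$, then $f_F\in\cH_{v+j,r}$.
\item If $F\ne F'$, then $\dist(f_F,f_{F'})\ge4\eps_0$.
\item If $F$ is anchored and $\dist(f_F,h)\le\eps_0$ for some $h\in\cH_{v+2,r}$, then $F$ is realized by two polynomials.
\end{enumerate}
\end{theorem}

\subsection{Constructing the Walls}

For one block $\x\in\R^m$, put $t=\sum_aax_a$ and
\[
E_0=\sum_ax_a^2-1,\qquad E_1=\sum_aax_a^2-t,\qquad E_2=\sum_aa^2x_a^2-t^2 .
\]
These quadratics vanish at each basis vector and satisfy
\begin{equation}\label{eq:var}
\sum_a(a-t)^2x_a^2=E_2-2tE_1+t^2E_0 .
\end{equation}
We define $p_1,\dots,p_v$ on $\R^{sm+1}$ as follows. The first $2s$ are the polynomials $E_0,E_1$ of the $s$ blocks. Next, $p_{2s+1}$ is the sum of $E_2$ over the blocks, and $p_{2s+2}=-\sum_{i\le2s+1}p_i$. The following $|W|$ are $(w-w')(w-w'')$ for consecutive $w',w''\in W$, and $(w-\min W)(\max W-w)$. Any remaining $p_i$ are zero.

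Every $p_i$ is nonnegative on $\cX$. If $F$ is anchored, every $p_i$ vanishes at some point labeled $1$.

\begin{lemma}\label{lem:near}
Let $0<\eta\le m^{-7}$. A point at which all $p_i\ge-\eta$ is within Euclidean distance $O(m^{3/2}\sqrt\eta)$ of $\cX$.
\end{lemma}
\begin{proof}
The first $2s+2$ polynomials sum to zero, so each is $O(\eta)$ in absolute value. In each block, therefore, $\sum x_a^2\le2$ and $t^2\le2m^3$. Sum~\eqref{eq:var} over the blocks. The left sides are nonnegative, so each is $O(m^3\eta)$.

Fix a block and let $a^*\in[m]$ be nearest to $t$. Then $\sum_{a\ne a^*}x_a^2=O(m^3\eta)$ and $x_{a^*}^2=1\pm O(m^3\eta)$. Moreover, $t=\sum ax_a^2-E_1\ge1-O(\eta)$, while $|\sum_{a\ne a^*}ax_a|=O(m^3\sqrt\eta)=o(1)$. Hence $x_{a^*}>0$, and the block is within the claimed distance of $\mathbf e_{a^*}$.

Finally, if $w$ is at distance $\delta$ from $W$, one of the polynomials in $w$ is at most $-\delta/2$. Thus $\delta\le2\eta$.
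\end{proof}

Introduce further coordinates $\z=(z_0,\dots,z_v)$ and let $M=m^{2A+8}$. The \emph{walls} are
\begin{equation}\label{eq:wall}
\rho_i=Mp_i+1+2z_i-\sum_{\substack{0\le l\le v\\ l\ne i}}z_l^2+\frac{(-1)^i}{2}\,z_0^r,\qquad i\in[v].
\end{equation}
They have degree $r$ and norm $m^{O(1)}$. Let $R\subset\R^d$ be the set where all walls are nonnegative.

When we add the first $2s+2$ walls, the terms $Mp_i$ cancel, as do the last terms of~\eqref{eq:wall}. On $R$ this gives
\[
(2s+1)\|\z\|_2^2\le2s+2+2\sqrt{2s+2}\,\|\z\|_2 ,
\]
so $\|\z\|_2=O(1)$ and all $p_i\ge-O(1/M)$. By Lemma~\ref{lem:near}, the first $sm+1$ coordinates of a point of $R$ are within $O(m^{-A-2})$ of a unique $\g\in\cX$. We define $f_F$ to be $F(\g)$ at that point, and $0$ outside $R$.

Fix $\tau=m^{-O(1)}$ with $\tau\le1/m$, and put $K=[-\tau,\tau]^d$. We take $\tau$ small enough that no wall changes by more than $1/4$ when a vector of $K$ is added to a point $(\g,\z)$ with $\g\in\cX$ and $\|\z\|_2\le1$. Since $\rho_i(\g,\mathbf 0)\ge1$,
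\begin{equation}\label{eq:core}
\rho_1,\dots,\rho_v\ge3/4\quad\text{and}\quad f_F=F(\g)\qquad\text{on }(\g,\mathbf 0)+K .
\end{equation}
All points considered below have bounded coordinates, so the Gaussian density at them is at least $2^{-O(m)}$.

\subsection{Accurate Hypotheses Contain the Walls}

Suppose that $F$ is anchored and that $h=\Ind\{h_1\ge0,\dots,h_{v+2}\ge0\}\in\cH_{v+2,r}$ satisfies $\dist(f_F,h)\le\eps_0$. After replacing zero polynomials by $1$ and rescaling, we have $\|h_j\|=1$ for all $j$.

\begin{lemma}\label{lem:rigid}
For every constant $B$, the following holds if $C$ is large enough. For each $i\in[v]$ there are $j\in[v+2]$ and $\lambda\in\R$ with $\|h_j-\lambda\rho_i\|\le m^{-B}$.
\end{lemma}
\begin{proof}
Choose $\g$ with $F(\g)=1$ and $p_i(\g)=0$. Let $\mathbf c=(\g,\z)$, where $z_i=-1/2$ and the other $z_l$ are zero. Then $\rho_i(\mathbf c)=0$, and the other walls are at least $3/4$ at $\mathbf c$. Hence $f_F=\Ind\{\rho_i\ge0\}$ on $\mathbf c+K$.

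Write $\rho_i=2(z_i-\pi(\y))$, where $\y$ denotes the $d-1$ coordinates other than $z_i$, and put $\bar h_j(\y)=h_j(\y,\pi(\y))$. Let $Q$ be a cube centered at the $\y$-part of $\mathbf c$ on which $|\pi+1/2|\le\tau/2$. We can take its half-side to be $m^{-O(1)}$ and at most $\tau$. Let $\delta=m^{-B'}\le\tau/2$, where $B'$ is a constant to be chosen.

\emph{Some $\bar h_j$ is small.} Draw $\y\in Q$ and $\theta\in(0,\delta)$ uniformly. The points $(\y,\pi(\y)+\theta)$ and $(\y,\pi(\y)-\theta)$ lie in $\mathbf c+K$ and have labels $1$ and $0$. Each is uniform on a set of volume $\delta\operatorname{vol}(Q)=m^{-O(m)}$. For large $C$, the hypothesis is thus correct on both with probability at least $1/2$. In that event some $h_j$ has a zero on the segment joining them, so $|\bar h_j(\y)|=O(\delta)$. For one index $j$, this bound holds on at least a $1/(2v+4)$ fraction of $Q$. Since $\deg\bar h_j\le r^2$, Fact~\ref{f:remez} gives $\|\bar h_j\|\le m^{O(1)}\delta$.

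\emph{Division.} As a polynomial in $z_0$, $\pi$ has degree $r$, and its leading coefficient is a constant of absolute value at least $1/4$. Choose $\lambda$ so that the monomial $z_0^r$ does not occur in $h_j-\lambda\rho_i$, and write
\[
h_j-\lambda\rho_i=\sum_{l=0}^rg_l(\y)\,z_i^l .
\]
The total degree is at most $r$, so every $g_l$ has degree less than $r$ in $z_0$. Substituting $z_i=\pi(\y)$ gives $\bar h_j=\sum_lg_l\pi^l$. Thus $g_0$ is the remainder when $\bar h_j$ is divided by $\pi$ with respect to $z_0$, $g_1$ is the remainder of the quotient, and so on. These divisions take $O(1)$ elimination steps, each increasing norms by a factor $O(1+\|\pi\|)=m^{O(1)}$. Hence $\|h_j-\lambda\rho_i\|\le m^{O(1)}\delta$. The exponent does not depend on $B'$, so we can choose $B'$, and then $C$, large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
(1) To evaluate $f_F$, compute the signs of the walls and round to the grid. This is exact at rational points. At a Gaussian point, Fact~\ref{f:cw} shows that $O(\log(mT))$ bits per coordinate determine the label except with probability $o(1/T)$.

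(2) On $R$, each realizing polynomial $q_l$ is within $O(m^A\cdot m^{-A-2})=o(1)$ of its integer value at the nearest grid point. The walls and the polynomials $q_l+1/2$ therefore define $f_F$ exactly.

(3) By~\eqref{eq:core}, the two functions differ on a translate of $K$ of Gaussian mass $m^{-O(m)}$.

(4) Apply Lemma~\ref{lem:rigid}, and let $j(i)$ be the index found for $\rho_i$. Since $\|h_{j(i)}\|=1$, we have $|\lambda|\ge1/(2\|\rho_i\|)$. For large $B$, a positive multiple of $h_{j(i)}$ is thus within $o(1)$ of $\rho_i$ or $-\rho_i$ in norm. Among the linear monomials $z_1,\dots,z_v$, only $z_i$ occurs in $\rho_i$. It therefore has the largest coefficient among them in $h_{j(i)}$, in absolute value, and so the indices $j(i)$ are distinct.

By~\eqref{eq:core} and a union bound over the $m^{O(1)}$ grid points, some $\zeta\in K$ satisfies $h((\g,\mathbf 0)+\zeta)=F(\g)$ for all $\g\in\cX$. Each wall is at least $3/4$ at these points, so each $h_{j(i)}$ has the same nonzero sign at all of them. That sign is positive because some label is $1$. The two remaining polynomials, translated by $\zeta$ and restricted to $\z=\mathbf 0$, realize $F$.
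\end{proof}

\section{Fitting a Labeled Grid with Two PTFs}\label{sec:grid}

In this section we encode satisfiability in the labeling of a grid. The number of clauses is proportional to the number of coefficients of a degree-$r$ polynomial.

\begin{theorem}\label{thm:grid}
Fix $r\ge2$. There are a set $W$ of $2r+1$ integers and a polynomial-time map from $3$-CNF formulas $\varphi$ with $n$ clauses to anchored labelings $F$ of $[m]^{r+1}\times W$, where $m=\Theta(n^{1/r})$, such that:
\begin{enumerate}
\item If $\varphi$ is satisfiable, $F$ is realized by two polynomials with integer coefficients and norm $m^{O(1)}$.
\item If $F$ is realized by any two polynomials, $\varphi$ is satisfiable.
\end{enumerate}
\end{theorem}

We first work on $[m]^{r+1}$ and allow ourselves to leave points unlabeled and to prescribe which polynomial is negative. A \emph{line sum} is a function obtained by giving a weight to each axis-parallel line and adding, at each point, the weights of the lines through it. Equivalently, it is a sum of functions that each ignore one coordinate. A monomial of degree at most $r$ misses one of the $r+1$ blocks, and the indicator of a line is a monomial of degree $r$. Line sums are thus exactly the restrictions of polynomials of degree at most $r$.

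We will \emph{mark} some points as \emph{positive}, \emph{forced} or \emph{free}, and consider the following system in two line sums $u_1,u_2$:
\begin{equation}\label{eq:sys}
u_1,u_2\ge0\text{ at positive points},\quad
u_1<0\text{ at forced points},\quad
\min(u_1,u_2)<0\text{ at free points}.
\end{equation}

\begin{lemma}\label{lem:marked}
From $\varphi$ one can compute in polynomial time a marking of $[m]^{r+1}$ that uses all three marks, where $m=\Theta(n^{1/r})$, and line sums $\mu,\alpha$ with integer weights of magnitude $O(n)$, such that:
\begin{enumerate}
\item[(a)] $\mu$ vanishes exactly at the marked points. Also $0\le\alpha\le r+1$, with $\alpha=0$ at free points and $\alpha\ge1$ at forced points.
\item[(b)] If~\eqref{eq:sys} has a solution, then $\varphi$ is satisfiable.
\item[(c)] If $\varphi$ is satisfiable, then~\eqref{eq:sys} has a solution with integer weights of magnitude $O(1)$.
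\end{enumerate}
\end{lemma}

\subsection{Constructing the Marking}

We write a point as $(t,\ell)$, with \emph{cell} $t\in[m]^r$ and \emph{layer} $\ell\in[m]$. A \emph{box} is a function
\[
\omega=\bigotimes_{j=1}^r(\delta_{i_j}-\delta_{i'_j}),\qquad i_j\ne i'_j,
\]
on cells. It is specified by $r$ ordered pairs and takes the values $\pm1$ on its $2^r$ cells. Let $u$ be a line sum, and let $X(t)$ be the weight of the line $\{t\}\times[m]$. All other lines have inner product zero with a box, so
\begin{equation}\label{eq:shared}
\ip{u(\cdot,\ell)}{\omega}=\ip X\omega\qquad\text{for every layer $\ell$ and box $\omega$.}
\end{equation}

\paragraph{Options and conflicts.}
By a standard transformation of linear size, we may assume that each variable occurs at most three times, and at most once in each clause. Place the clauses at distinct points $a\in[m_0]^r$, where $m_0=\lceil n^{1/r}\rceil$. Clause $a$ has $2^r$ \emph{options} $(a,y)$, $y\in\{0,1\}^r$. Assign a literal of the clause to each option so that every literal is used. Two options \emph{conflict} if their literals are opposite. Then $\varphi$ is satisfiable if and only if one option per clause can be selected without conflict.

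The conflicts form a loopless multigraph of bounded degree on the clauses. Split its edges into $O(1)$ matchings. For each matching, apply Fact~\ref{f:benes} to the permutation exchanging matched points, follow one endpoint of each edge, and erase loops. Each conflict receives a simple path of length at most $2r-1$ between its clauses, with steps that change one coordinate. Every point lies on $O(1)$ paths. Greedily give the paths $O(1)$ colors so that paths of the same color are disjoint.

\paragraph{Nodes.}
Let $\Sigma_0=\{0,1\}\cup\{\star_y:y\in\{0,1\}^r\}$. Form $\Sigma$ by adding two symbols $\kappa,\kappa'$ for each color $\kappa$. We take $m$ to be a large constant multiple of $m_0$ and regard $[m_0]\times\Sigma$ as a subset of $[m]$. The cell $((a_j,\sigma_j))_{j\le r}$ is written $(a;\sigma)$; it lies \emph{over} $a$ and has \emph{symbols} $\sigma_j$.

The \emph{central box} $\omega_a$ of clause $a$ has the pairs $((a_j,0),(a_j,1))$. Its cells $(a;y)$ are called \emph{corners}. The \emph{option box} $\omega_{a,y}$ has the pairs $((a_j,y_j),(a_j,\star_y))$. It contains exactly one corner, namely $(a;y)$, where its value is $+1$.

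Consider a conflict between $(a,y)$ and $(b,y')$ whose path has color $\kappa$. Start from $\omega_{a,y}$ and replace its pairs, one at a time, by $((a_j,\kappa),(a_j,\kappa'))$. Move the resulting box along the path to $b$. Then replace its pairs, one at a time, by those of $\omega_{b,y'}$. This gives a \emph{chain}
\[
\omega^0=\omega_{a,y},\ \omega^1,\ \dots,\ \omega^J=\omega_{b,y'},\qquad J<4r .
\]
The option boxes and the inner boxes of chains are the \emph{nodes}.

Distinct nodes have no common cell. This is clear for option boxes. Each cell of an inner box lies over its path and carries a symbol of that path's color and of no other color. Finally, two inner boxes of one chain either lie over different points or carry color symbols in different sets of coordinates.

\paragraph{Links.}
Up to the order of coordinates, consecutive boxes of a chain have the form $\omega=(\delta_i-\delta_{i'})\otimes\beta$ and $\omega'=(\delta_j-\delta_{j'})\otimes\beta$, with $i,i',j,j'$ distinct. We have
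\begin{align}
\omega'+\omega&=(\delta_j-\delta_{i'})\otimes\beta+(\delta_i-\delta_{j'})\otimes\beta,\label{eq:plus}\\
\omega'-\omega&=(\delta_j-\delta_i)\otimes\beta+(\delta_{i'}-\delta_{j'})\otimes\beta.\label{eq:minus}
\end{align}
The \emph{links} of the chain are the two boxes on the right of~\eqref{eq:plus} for its first step, and the two on the right of~\eqref{eq:minus} for each later step. By telescoping, the links of a chain sum to $\omega^0+\omega^J$.

\paragraph{Gadgets.}
A gadget is a set of cells with marks. There are two kinds.
\begin{itemize}
\item Each link $\omega$ has a gadget consisting of its cells. They are positive where $\omega=1$ and forced where $\omega=-1$.
\item Each clause $a$ has two gadgets, indexed by $\chi\in\{\pm1\}$, consisting of the cells of its option boxes. A corner is positive if $\chi\omega_a=1$ there, and free otherwise. Any other cell of $\omega_{a,y}$ is positive where $\omega_{a,y}=-1$ and forced where $\omega_{a,y}=1$.
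\end{itemize}
The \emph{hull} of a gadget is the smallest product set containing it. For a link this is the gadget itself, and for a clause it is $\{(a;\sigma):\sigma\in\Sigma_0^r\}$. In both cases, the gadget consists of exactly those cells of its hull that belong to nodes.

Each hull has $O(1)$ cells, and only $O(1)$ hulls have a cell over any given point. A hull therefore shares an axis-parallel line with $O(m_0)$ others. Greedily assign the gadgets to $O(m_0)\le m$ layers so that \emph{no line within a layer meets two hulls assigned to that layer}. Use separate layers for link gadgets and clause gadgets. The point $(t,\ell)$ is marked if $t$ belongs to a gadget in layer $\ell$, and it receives the mark of that cell.

\subsection{Analysis of the Marking}

\begin{proof}[Proof of Lemma~\ref{lem:marked}]
\emph{(a)} Number the gadgets $1,\dots,O(n)$. For $j=1,2$, let $\iota_j(t,\ell)$ be the number of the gadget in layer $\ell$ whose hull meets the line through $t$ in direction $j$. If there is none, put $\iota_j=-j$. A cell lies in a product set if and only if its lines in two different directions both meet that set. Hence $\iota_1=\iota_2$ exactly on the hulls. Let $\nu(t)$ be $0$ on the cells of nodes and $1$ elsewhere. Then $\mu=2(\iota_1-\iota_2)+\nu$ is a line sum vanishing exactly at the marked points.

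Let $\alpha(t,\ell)$ count the coordinates of $t$ that do not have symbol $0$ or $1$, plus one if $\ell$ is a layer used for links. This is a line sum with weights in $\{0,\dots,r+1\}$. The marked points with $\alpha=0$ are exactly the corners in clause gadgets.

\emph{(b)} Let $u_1,u_2$ solve~\eqref{eq:sys}, and define $X_1,X_2$ as in~\eqref{eq:shared}. Every link $\omega$ satisfies $\ip{X_1}\omega>0$ by its gadget. Summing over a chain gives
\begin{equation}\label{eq:conflict}
\ip{X_1}{\omega_{a,y}}+\ip{X_1}{\omega_{b,y'}}>0\qquad\text{whenever $(a,y)$ and $(b,y')$ conflict.}
\end{equation}
For a clause $a$, choose $\chi$ with $\chi\ip{X_2}{\omega_a}\le0$ and consider the corresponding gadget. If $u_2$ were negative at all its free corners, \eqref{eq:shared} would give $\chi\ip{X_2}{\omega_a}>0$. So $u_1<0$ at some free corner $(a;y)$. The other marks on $\omega_{a,y}$ then give $\ip{X_1}{\omega_{a,y}}<0$. Select this option. By~\eqref{eq:conflict}, no two selected options conflict.

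\emph{(c)} Fix a selection without conflicts. Put $\xi(\omega)=-1$ on selected option boxes and $\xi(\omega)=2$ on the others. On a chain, put
\[
\xi(\omega^l)=-\xi(\omega^0)+\frac lJ\bigl(\xi(\omega^0)+\xi(\omega^J)\bigr),\qquad 1\le l<J .
\]
Here $\xi(\omega^0)+\xi(\omega^J)\ge1$. For $u_1$, give the line $\{t\}\times[m]$ the weight $X(t)$, where $X=\sum_{\text{nodes }\omega}\xi(\omega)\,\omega$. Nodes are disjoint, so $\ip X\omega=2^r\xi(\omega)$ for each node. The inner product of $X$ with either link in~\eqref{eq:plus} is $2^{r-1}(\xi(\omega')+\xi(\omega))$, and with either link in~\eqref{eq:minus} it is $2^{r-1}(\xi(\omega')-\xi(\omega))$. It is therefore positive for every link.

We claim that, on each gadget, the lines within its layer can be weighted to make $u_1$ equal to any function $\psi$ with
\begin{equation}\label{eq:local}
\ip\psi\omega=\ip X\omega\qquad\text{for each box $\omega$ of the gadget.}
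\end{equation}
The boxes meant here are the link itself, or the central box and option boxes of the clause. Different gadgets use different lines, so we may treat them separately.

For a link, apply Fact~\ref{f:bip} to $\psi-X$ on the cube graph whose edges are the lines meeting the box. For a clause, first do this on the central box. The remaining discrepancy vanishes at the corners and is orthogonal to each $\omega_{a,y}$. A line that meets $\omega_{a,y}$ and avoids its corner has a fixed coordinate with symbol $\star_y$, so it meets no other option box of the clause. These lines are the edges of a cube with one vertex removed, which is connected since $r\ge2$. A second application of Fact~\ref{f:bip} proves the claim.

For a link $\omega$, take $\psi=2^{-r}\ip X\omega\,\omega$. For a clause gadget, put $\psi=-1$ at the selected corner if that corner is free. Give all other corners values greater than $2^{r+1}$. Both signs of $\omega_a$ occur at unselected corners, so by increasing one such value we can satisfy~\eqref{eq:local} for $\omega_a$. Now $\psi(a;y)>\ip X{\omega_{a,y}}$ for every $y$. On the rest of $\omega_{a,y}$, set
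\[
\psi=-\frac{\psi(a;y)-\ip X{\omega_{a,y}}}{2^r-1}\;\omega_{a,y}.
\]
This satisfies~\eqref{eq:local}. The resulting $u_1$ is positive at positive points, and negative at forced points and at selected free corners.

To define $u_2$, consider the corners of a clause in the layers of its two gadgets. They form an $(r+1)$-dimensional cube whose two sides are the positive corners and the free corners. Exactly one free corner is selected. Prescribe the value $2^{r+1}-1$ there, $-1$ at the other free corners, and $1$ at the positive corners. Both sides sum to $2^r$. No line meets the cubes of two clauses, so Fact~\ref{f:bip} gives a line sum with all these values. Add a large constant multiple of $\alpha$ to make it nonnegative at the remaining positive points.

The pair $u_1,u_2$ solves~\eqref{eq:sys}. All weights can be taken to be bounded rationals with a common denominator depending only on $r$. Scaling makes them integers.
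\end{proof}

\subsection{From Marks to Labels}

It remains to express the marking through ordinary labels. We use $\mu$ to delete unmarked points, and an alternating pattern along $w$ to enforce the constraints at forced points.

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Let $L=(2r+4)(2r)^{r-1}$, and put
\[
W=\{-jL:0\le j\le2r-1\}\cup\{1\},\qquad S(w)=\prod_{j=0}^{r-1}(w+2jL),\qquad\theta=S(1).
\]
Then $1\le\theta\le(2rL)^{r-1}$. On $W$, the polynomial $S$ vanishes at the even multiples of $L$, and $|S|\ge L^r\ge(2r+4)\theta$ at the odd multiples. For $x\in[m]^{r+1}$, set $F(x,w)=1$ in exactly the following cases:
\begin{itemize}
\item $w=1$ and $x$ is positive;
\item $w$ is an even multiple of $L$, $x$ is marked, and $\alpha(x)\ge1$.
\end{itemize}
Positive and forced points both exist, so $F$ is anchored.

\emph{Completeness.} Take $u_1,u_2$ from Lemma~\ref{lem:marked}(c) and an integer constant $B>\max(|u_1|,|u_2|)$. For a much larger integer constant $B'$, define
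\[
q_1=B\bigl(\theta-S(w)\bigr)+u_1-B'\mu,\qquad
q_2=B\bigl(S(w)-\theta+2\theta\alpha\bigr)+u_2+B'\mu .
\]
These have degree at most $r$, integer coefficients, and norm $m^{O(1)}$. If $x$ is unmarked, then $|\mu|\ge1$ and one of them is negative. If $x$ is marked, then $\mu=0$ and there are three cases.
\begin{itemize}
\item At $w=1$ we have $q_1=u_1$ and $q_2=u_2+2B\theta\alpha$. Both are nonnegative exactly when $x$ is positive.
\item At an even multiple of $L$ we have $q_1>0$, and $q_2=B\theta(2\alpha-1)+u_2$ is nonnegative exactly when $\alpha\ge1$.
\item At an odd multiple, $q_1<0$ if $S>0$, and $q_2<0$ if $S<0$, since $\alpha\le r+1$.
\end{itemize}
Thus $q_1,q_2$ realize $F$.

\emph{Soundness.} Let $h_1,h_2$ realize $F$. After adding a small positive constant, neither vanishes on the grid. At a forced point $x$, the labels along $W$ in increasing order are $0,1,0,\dots,1,0$. In each of the $2r$ gaps, $h_1(x,\cdot)$ or $h_2(x,\cdot)$ changes sign. Each has at most $r$ roots. Hence each has exactly $r$ roots, all below $1$, and only one of the two changes sign in each gap. Both are positive at $w=0$, so exactly one is negative at $w=1$.

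The sign of $h_c(x,1)$ is thus the sign of the coefficient of $w^r$ in $h_c(x,\cdot)$. This coefficient does not depend on $x$, because $h_c$ has total degree at most $r$. So the same polynomial, say $h_1$, is negative at $(x,1)$ for every forced $x$. The line sums $u_c=h_c(\cdot,1)$ solve~\eqref{eq:sys}, and Lemma~\ref{lem:marked}(b) shows that $\varphi$ is satisfiable.
\end{proof}

\section{Lower Bounds for Learning}\label{sec:lower}

Both proofs use the following test for a labeling $F$. Run the learner on $f_F$ with $\eps=\eps_0/10$, and reject if it exceeds its time bound $T$. Estimate the error of its output on $O(1/\eps)$ fresh examples, and accept if the estimate is at most $5\eps$. By Theorem~\ref{thm:embed}(1), this takes time $\poly(T,1/\eps)$.

If $f_F$ belongs to the concept class, the test accepts with probability at least $0.6$. If no member of the hypothesis class is within $\eps_0$ of $f_F$, it accepts with probability at most $0.1$. Since $d=\Theta(m)$ and $\log(1/\eps)=\Theta(m\log m)$, we have $d\le\log(1/\eps)$ for large $m$.

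\subsection{Proper Learners}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given a formula with $n$ clauses, construct $F$ by Theorem~\ref{thm:grid}. Apply Theorem~\ref{thm:embed} with $s=r+1$, $v=k-2$, and $A$ large enough. This is allowed because $2s+2+|W|=4r+5\le k-2$. If the formula is satisfiable, then $f_F\in\cH_{k,r}$. Otherwise no member of $\cH_{k,r}$ is within $\eps_0$ of $f_F$. A constant number of repetitions of the test therefore decides satisfiability with bounded error.

We have $\log(1/\eps)/\log\log(1/\eps)=O(m)$ and $d^r=\Theta(m^r)=\Theta(n)$. Also $1/\eps=2^{o(n)}$, as $r\ge2$. With either running time in the theorem, the test takes time $2^{O(cn)+o(n)}$. For small $c$ this contradicts Assumption~\ref{as:eth}.
\end{proof}

\subsection{Learners with Small Hypothesis Classes}

\begin{proof}[Proof of Theorem~\ref{thm:prg}]
Take $G$ from Assumption~\ref{as:prg} with $\delta=\gamma/(4r)$. By discarding outputs, we may assume that $\tau\le\gamma/(2r)$ and that the output consists of $b=\lfloor n^\tau\rfloor$ blocks $G_1,\dots,G_b$ of $n$ bits each. Let $\Gamma_j(c,i)\in[n]$ be the position of the $j$th seed bit read by bit $i$ of $G_c$.

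\emph{Increasing the stretch.} Fix an integer $D>\sigma/\tau$. A seed $\mathbf u\in\{0,1\}^n$ defines the string
\begin{equation}\label{eq:ggm}
Y_{c_1,\dots,c_D,i}=\bigl(G_{c_1}\circ\dots\circ G_{c_D}(\mathbf u)\bigr)_i
\end{equation}
of length $N=nb^D$. Replace the $n^{O(1)}$ applications of $G$ by uniform strings one at a time, starting with the application to $\mathbf u$. This hybrid argument shows that circuits of size $2^{n^{1-\delta}}/2$ distinguish $Y$ from uniform with advantage $o(1)$.

\emph{Encoding the string on a grid.} The \emph{transcript} of an index $(c_1,\dots,c_D,i)$ assigns a pair in $[b]\times[n]$ to each vertex of the complete $\ell$-ary tree of depth $D$. At depth $e$ the first entry is $c_{e+1}$, where $c_{D+1}=1$. The second entry is $i$ at the root, and it is $\Gamma_j(c,i')$ at the $j$th child of a vertex carrying $(c,i')$. The bit~\eqref{eq:ggm} is a fixed function $P^*$ of the seed bits named by the second entries of the leaves.

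Let $m=\lceil(nb)^{1/r}\rceil$, and encode each pair by a distinct word in $[m]^r$. A transcript becomes a point of $[m]^s$, where $s$ is $r$ times the number of vertices. Take $W=\{0,1\}$ and $v=2s+4$. For any $Y\in\{0,1\}^N$, let $F_Y(x,w)$ be the corresponding bit of $Y$ if $x$ is a transcript, and $0$ otherwise.

We show that $F_Y$ is realized by $O(1)$ polynomials when $Y$ has the form~\eqref{eq:ggm}. Every function of one word is a polynomial of degree $r$ on the grid. A point is a transcript exactly when all its words encode pairs, first entries agree at each depth and equal $1$ at the leaves, and each child has the prescribed second entry. These are $O(1)$ equations between functions of single words with values in $\{0,\dots,n\}$. Each equation takes two inequalities. In addition, for every assignment $\beta$ to the leaves with $P^*(\beta)=0$, we impose
\[
\sum_{\text{leaves }\lambda}\Ind\{u_{i(\lambda)}\ne\beta_\lambda\}-1\ge0,
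\]
where $i(\lambda)$ is the second entry at $\lambda$. Each summand is a function of one word, extended by zero to words that encode no pair. All these polynomials have integer coefficients and norm at most $m^{2r+1}$. By Theorem~\ref{thm:embed}(2), $f_{F_Y}\in\cH_{k,r}$ for a constant $k$ depending only on $r,\gamma,\sigma$.

\emph{Distinguishing.} Suppose that a learner as in the theorem exists for this $k$, and apply the test to $F_Y$. It accepts strings of the form~\eqref{eq:ggm} with probability at least $0.6$.

For each $Y\in\{0,1\}^N$ such that some hypothesis is within $\eps_0$ of $f_{F_Y}$, choose one such hypothesis. By Theorem~\ref{thm:embed}(3), these hypotheses are pairwise at distance at least $2\eps_0$. We have $\log(1/\eps)=n^{(1+\tau)/r+o(1)}\le n$, so Fact~\ref{f:pack} bounds their number by $2^{O(n^{\sigma+1})}=2^{o(N)}$. The test therefore accepts a uniform string with probability at most $0.1+o(1)$.

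Finally, the test is computed by a randomized circuit of size $\poly(T,1/\eps)$. The logarithm of this size is
\[
O(\log^{r-\gamma}(1/\eps))=n^{(1+\tau)(1-\gamma/r)+o(1)}\le n^{1-2\delta+o(1)} .
\]
Fixing its random bits contradicts the pseudorandomness of~\eqref{eq:ggm}.
\end{proof}

\section{Upper Bounds in Logarithmic Dimension}\label{sec:upper}

In this section we prove Proposition~\ref{prop:upper}. The improper learner uses a known consequence of rational approximation to the sign function.

\begin{fact}[\cite{KS04}; see {\cite[Section~8]{DKMRT26}}]\label{f:sign}
For $\eta\in(0,1/2)$ there is a polynomial $P$ on $\R^k$ of degree $O_k(\log(1/\eta))$ with the following property. If $\eta\le|y_i|\le1$ for all $i$, then $P(\y)\ge1$ when all $y_i$ are positive, and $P(\y)\le-1$ otherwise.
\end{fact}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Normalize the defining polynomials so that $\mathbf E[q_i^2]=1$. Their coefficients are then at most $(d+1)^{O(1)}$ in absolute value.

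\emph{Proper learning.} Round each coefficient to a multiple of $(\eps/(2d))^{C}$, for a large constant $C$. By Fact~\ref{f:cw} and Chebyshev's inequality, this changes the target on a set of measure at most $\eps/4$. There are $(2d/\eps)^{O(d^r)}=2^{O(\log^{r+1}(1/\eps))}$ rounded candidates. Return the best on a sample of size $\poly(1/\eps)$.

\emph{Improper learning.} Let $b=\log(1/\eps)$ and draw $n=\lceil\eps^{-A}\rceil$ examples, for a large constant $A$. With probability at least $0.99$, every example satisfies $n^{-O(1)}\le|q_i(\x)|\le n^{O(1)}$ for all $i$. These bounds and the signs of the $q_i$ survive rounding the examples to $O(\log n)$ bits. By Fact~\ref{f:sign}, the rounded sample is consistent with a PTF of degree $L\le C'Ab$, where $C'$ does not depend on $A$. Since $d\le b$, the number of monomials is
\[
\binom{d+L}{d}\le\bigl(e(1+C'A)\bigr)^b\le\eps^{-A/2}
\]
for large $A$. Linear programming finds a consistent PTF in time $\poly(1/\eps)$, and we apply it to rounded inputs. This class has VC dimension at most $\eps^{-A/2}$. With $n$ examples, every consistent hypothesis therefore has error at most $\eps$ with probability at least $0.99$.
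\end{proof}

\end{document}
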